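# The highest usable cumulant order in blind separation of light-tailed sources by iterative inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulant-based iterative inversion algorithm can be run with cumulants of any order $p\ge3$. In this paper we ask how large $p$ can be when only $T$ samples are available. We consider a fixed number of real, temporally i.i.d. sources in nondegenerate Gaussian noise. Each source has an entire moment generating function that has zeros, and those nearest to the origin are simple, as happens for PAM, uniform and two-valued signals. We show that the threshold is the sample size itself. If $p\to\infty$ and $p/T\to0$, then with probability tending to one the algorithm has a locally attracting equilibrium, whose error is of order $T^{-1/2}$. For $p\ll\sqrt T$ this requires a non-cancellation condition on the source cumulants, and the error is asymptotically Gaussian. For $\sqrt T\ll p\ll T$ no such condition is needed, and the limit law has a Cauchy factor. If $p/T$ has a finite positive limit, the probability of an attracting equilibrium near the separation tends to a number strictly between zero and one, which we characterize. If $p/T\to\infty$, then with probability tending to one all equilibria near the separation are unstable for every step-size.

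## 1. Introduction

In blind source separation we observe

$$\mathbf x[n]=\mathbf A\mathbf s[n]+\mathbf e[n],\qquad n=1,\dots,T,\tag{1}$$

and look for a matrix $\mathbf B$ such that each component of $\mathbf y=\mathbf B\mathbf x$ contains a single source. Throughout, the samples are i.i.d., $N\ge2$ is fixed, and $\mathbf A$ is an invertible $N\times N$ matrix. The sources are real, zero mean and mutually independent. The noise is zero-mean Gaussian, independent of the sources, with an unknown positive definite covariance. We write $\mathbf G=\mathbf{BA}$.

Cruces, Castedo and Cichocki [4] proposed the cumulant-based iterative inversion (CII) algorithm

$$\mathbf B\leftarrow\mathbf B-\mu\,(\mathbf C^{1,\beta}_{y,y}\mathbf S^\beta_y-\mathbf I)\mathbf B .\tag{2}$$

Here $\mathbf C^{1,\beta}_{y,y}$ has entries $Cum(y_k,y_j,\dots,y_j)$, of order $p=\beta+1\ge3$, and $\mathbf S_y^\beta$ is the diagonal matrix of the signs of its diagonal. They showed that, with exact cumulants, the local convergence is almost isotropic and unaffected by the noise. This holds for *every* order at which the source cumulants are nonzero, so their analysis puts no upper limit on $p$.

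Any limit must therefore come from the data. It is remarked in [4] that higher orders give less accurate estimates from small data sets. Since the variance of a sample cumulant typically grows factorially with its order, one might expect $p$ to be limited to about $\log T/\log\log T$.

The statistical analyses of separation algorithms that we know keep the nonlinearity fixed as $T$ grows [1,3,10]. The same is true of the methods that resist Gaussian noise through fourth-order cumulants [9] or generating functions [7,11], and recent bounds for cumulant tensors concern large dimension at a given order [8]. Extraction with an arbitrary even order is studied in [6], with exact cumulants.

The closest work comes from physics. By Darboux's classical method, high-order cumulants are governed by the zeros of the moment generating function nearest to the origin (see [5]). Bhalerao, Borghini and Ollitrault [2] used this fact to replace cumulant estimates of particle flow by an "infinite order" estimate, computed directly from the first zero of an empirical generating function, and they evaluated its statistical error. The idea of working with the empirical zeros is theirs. We use it to study what a cumulant algorithm does when $p$ and $T$ grow together.

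Under assumptions (A1) and (A2) of Section 3, and for $p\to\infty$, we obtain the following picture.

| Order | Probability of an attracting equilibrium near the separation | Limit law of $\sqrt T\times$ error |
|---|---|---|
| $p\ll\sqrt T$, under (14) | tends to 1 | Gaussian |
| $p\sim c\sqrt T$ | tends to 1 | the ratio (15) |
| $\sqrt T\ll p\ll T$ | tends to 1 | Gaussian + Cauchy × Gaussian |
| $p\sim\gamma T$ | tends to $\Pi(\gamma)\in(0,1)$ | |
| $p\gg T$ | tends to 0 | |

In the third row even the signs of the estimated cumulants are random, yet the separation keeps the rate $T^{-1/2}$. All the results are local and assume exact arithmetic.

Section 2 describes the equilibria for a finite sample, and Section 3 relates their accuracy to the zeros. Section 4 treats orders below the sample size, and Section 5 the remaining ones. Section 6 gives examples and Section 7 concludes. Three lemmas are proved in the appendices.

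We denote by $|\cdot|$ the largest modulus of the entries of a vector or matrix, by $\boldsymbol\delta_j$ the $j$th unit vector, and by $[t^n]f$ the $n$th Taylor coefficient of $f$ at zero. The cumulant of order $p$ of $s_j$ is $\kappa_p(s_j)$. The arrow $\Rightarrow$ means convergence in law, and "w.h.p." means with probability tending to one as $T\to\infty$.

## 2. Equilibria for a finite sample

Written in terms of $\mathbf G$, recursion (2) depends on the data only through $\mathbf A^{-1}\mathbf x$. We therefore take $\mathbf A=\mathbf I$ and call the resulting noise covariance $\boldsymbol\Sigma$. The algorithm is run in batch form, with the cumulants of the empirical distribution. Define

$$\hat M(\boldsymbol\xi)=\frac1T\sum_{n=1}^Te^{\boldsymbol\xi^\top\mathbf x[n]},\qquad \hat\kappa(\mathbf b)=p!\,[t^p]\log\hat M(t\mathbf b).\tag{3}$$

The polynomial $\hat\kappa$ is homogeneous of degree $p$. If $\mathbf g_k$ is the $k$th row of $\mathbf G$, the cross-cumulants in (2) are $\hat C_{kj}=\mathbf g_k^\top\nabla\hat\kappa(\mathbf g_j)/p$.

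An *equilibrium* is a matrix with $\hat C_{kj}=0$ for $k\ne j$ and $|\hat C_{jj}|=1$. The first conditions are invariant under row scaling, and the second only fix the scale. We thus describe an equilibrium by its *leakage matrix* $\mathbf U$, with $U_{kj}=G_{kj}/G_{kk}$ for $k\ne j$ and zero diagonal. The separation is $\mathbf U=\mathbf 0$.

Let $\mathbf u_k$ be the rows of $\mathbf U$, and normalize $\mathbf g_k=\boldsymbol\delta_k+\mathbf u_k$. For vectors $\mathbf u$ whose $j$th entry is zero, put

$$h_j(\mathbf u)=\frac1p\log|\hat\kappa(\boldsymbol\delta_j+\mathbf u)|.$$

For $k\neq j$, the vector $\mathbf w_{kj}=\mathbf g_k-U_{kj}\mathbf g_j=\boldsymbol\delta_k+O(|\mathbf U|)$ has zero $j$th entry. By Euler's identity, the equilibria are the solutions of

$$U_{kj}+\mathbf w_{kj}^\top\nabla h_j(\mathbf u_j)=0,\qquad k\ne j,\tag{4}$$

with all $\hat\kappa(\mathbf g_j)\ne0$.

If an equilibrium is perturbed to $(\mathbf I+\mathbf E)\mathbf G$, the linearization of (2) is $\mathbf E\leftarrow\mathbf E-\mu\mathscr L\mathbf E$ for a linear operator $\mathscr L$. We call the equilibrium *attracting* if all eigenvalues of $\mathscr L$ have positive real part. It is then locally convergent for small $\mu$. We call it *unstable* if some eigenvalue has negative real part. The Jacobian then has an eigenvalue outside the unit circle for every $\mu>0$.

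**Lemma 1.** *The operator $\mathscr L$ is multiplication by $p$ on diagonal matrices. On matrices with zero diagonal it is similar to the identity plus $\mathscr Q$, where*

$$(\mathscr Q\mathbf E)_{kj}=\sum_{l\ne j}Q^j_{kl}E_{jl},\qquad Q^j_{kl}=\mathbf w_{kj}^\top\nabla^2h_j(\mathbf u_j)\mathbf w_{lj}+U_{kj}U_{lj}.\tag{5}$$

*If the equilibrium is not unstable, then*

$$\sum_{k\ne j}Q^j_{kk}Q^k_{jj}\le N^6.\tag{6}$$

The proof is in Appendix A. In the next lemma $p$ may depend on $T$.

**Lemma 2.** *Suppose that $\nabla h_j(\mathbf 0)=O_P(T^{-1/2})$ for all $j$. Suppose also that, for each $K$, $h_j$ is finite w.h.p. on $|\mathbf u|\le K/\sqrt T$, and $\nabla^2h_j=o_P(1)$ uniformly there. Then w.h.p. there is an equilibrium $\hat{\mathbf U}$ of least norm, and*

$$\sqrt T\,\hat U_{kj}=-\sqrt T\,\partial_kh_j(\mathbf 0)+o_P(1).\tag{7}$$

*At $\hat{\mathbf U}$, the eigenvalues of $\mathscr L$ on matrices with zero diagonal are $1+o_P(1)$. Hence, w.h.p., $\hat{\mathbf U}$ is attracting and locally convergent for every $0<\mu<2/p$.*

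**Proof.** Equation (4) says that $\mathbf U$ is fixed by the map with entries $-\mathbf w_{kj}^\top\nabla h_j(\mathbf u_j)$. The derivative of this map is $o_P(1)$ on $|\mathbf U|\le K/\sqrt T$, and its value at zero is $O_P(T^{-1/2})$. For large $K$ and $T$ it is therefore a contraction of this ball, with probability as close to one as we wish. Its unique fixed point satisfies (7), and (5) gives $\mathscr Q=o_P(1)$. ∎

The range $0<\mu<2/p$ is the one found in [4] for exact cumulants.

## 3. Cumulants and zeros

Let $m_j(t)=E[e^{ts_j}]$ and $M_j(t)=E[e^{tx_j}]=m_j(t)e^{t^2\Sigma_{jj}/2}$. Our first assumption is

**(A1)** Each $m_j$ is entire and has a zero in $\mathbb C$.

This holds for every non-Gaussian source with $E[e^{as_j^2}]<\infty$ for some $a>0$, and so for every nonconstant bounded source. Indeed, $m_j$ then has order at most two, and without zeros Hadamard's factorization would make it Gaussian.

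Let $r_j$ be the smallest modulus of a zero of $m_j$, and let $\mathcal Z_j$ be the set of zeros of that modulus, the *first zeros*. They occur in non-real conjugate pairs. We write $\mathcal Z_j^+$ for those in the upper half-plane. The noise does not move them.

### 3.1. Fixed order

**Theorem 1.** *Fix $p\geq3$ with all $\kappa_p(s_j)\ne0$. Then Lemma 2 applies, and $\sqrt T\,\hat U_{kj}$ is asymptotically centered Gaussian with variance*

$$v_{kj}(p)=\frac{(\beta!)^2}{\kappa_p(s_j)^2}\,E\Big[\big([t^\beta]\Gamma(t)\big)^2\Big],\qquad\Gamma(t)=\frac{(x_k-t\Sigma_{kj})e^{tx_j}}{M_j(t)}.\tag{8}$$

*Under (A1), let $\nu_j$ be the largest multiplicity of a first zero of $m_j$. There are $c_1,c_2>0$ such that $v_{kj}(p)\ge c_1p^{2\nu_j-2}$ for all large orders as above. For infinitely many orders, all $\kappa_p(s_j)$ are nonzero and $v_{kj}(p)\le c_2p^{2\nu_j-2}$ for all $k\ne j$.*

**Proof.** The coefficients of $\hat\kappa(\boldsymbol\delta_j+\mathbf u)$ converge at rate $T^{-1/2}$ to those of $\kappa_p(s_j)+\sum_{l\ne j}\kappa_p(s_l)u_l^p$. This polynomial has zero gradient and Hessian at the origin, so Lemma 2 applies.

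With $\hat E$ the sample mean, $\partial_kh_j(\mathbf 0)$ equals $\beta!\,[t^\beta]\big(\hat E[x_ke^{tx_j}]/\hat E[e^{tx_j}]\big)$ divided by $\hat\kappa(\boldsymbol\delta_j)$. The population value of the inner quotient is $t\Sigma_{kj}$, and its first-order fluctuation is $\hat E[\Gamma(t)]$. The delta method gives (8).

Under (A1), $\Gamma$ is meromorphic with values in $L^2$. Let $\nu(z)$ be the multiplicity of $z$. Subtracting the principal parts of $\Gamma$ at the first zeros, we find that in $L^2$

$$r_j^\beta\beta^{1-\nu_j}[t^\beta]\Gamma=\sum_{z\in\mathcal Z_j:\ \nu(z)=\nu_j}c_z\,(r_j/z)^\beta(x_k-z\Sigma_{kj})e^{zx_j}+o(1),$$

with constants $c_z\ne0$. The functions in this sum are linearly independent and $\mathbf x$ has a positive density. The norm of the sum therefore lies between two positive constants.

The same operation on $m_j'/m_j$ gives

$$r_j^p\kappa_p(s_j)/\beta!=-\sum_{z\in\mathcal Z_j}\nu(z)(r_j/z)^p+o(1).$$

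This is bounded, which proves the lower bound. By Dirichlet's approximation theorem there are infinitely many $p$ for which every $(r_j/z)^p$ is within $1/2$ of $1$. These orders give the upper bound. ∎

The derivation of (8) only needs generating functions that are finite near zero, and it allows $\boldsymbol\Sigma=\mathbf 0$.

Thus the factorial growth of the statistical error is cancelled by that of the cumulant itself. The variance is bounded along a sequence of orders exactly when the following holds, which we assume from now on.

**(A2)** All first zeros are simple.

### 3.2. A representation valid for all orders

For $z\in\mathcal Z_j$ and $k\ne j$ define

$$\omega_{jj}(z;\mathbf x)=\frac{e^{zx_j}}{zM_j'(z)},\qquad\omega_{kj}(z;\mathbf x)=\frac{(x_k-z\Sigma_{kj})e^{zx_j}}{M_j'(z)}.\tag{9}$$

These functions have zero mean because $m_j(z)=0$. For all $k$ and $j$, let

$$W_{kj}(z)=T^{-1/2}\sum_n\omega_{kj}(z;\mathbf x[n]),$$

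and let $Z_{kj}(z)$ be the joint Gaussian limit of these sums.

The functions (9) and the constant $1$ are linearly independent, since they are exponential polynomials with distinct exponents or independent polynomial factors. Hence *the real and imaginary parts of all the $Z_{kj}(z)$, $z\in\mathcal Z_j^+$, have a positive joint density.*

Let $z_j^*$ be the almost surely unique element of $\mathcal Z_j^+$ that maximizes $\operatorname{Re}Z_{jj}(z)$, and write

$$X_{kj}+\mathrm iY_{kj}=Z_{kj}(z_j^*),\qquad k\ne j.$$

We define $\hat z_j^*$, $\hat X_{kj}$ and $\hat Y_{kj}$ in the same way from $W$.

**Lemma 3.** *Assume (A1), (A2) and fix $j$. There are constants $\rho>0$ and $q<1$ with the following properties. W.h.p. there are functions $\ell_z$, $z\in\mathcal Z_j$, holomorphic on $|\mathbf u|<2\rho$ and independent of $p$, such that for every $p\ge3$*

$$F(\mathbf u):=-\frac{r_j^p}{\beta!}\hat\kappa(\boldsymbol\delta_j+\mathbf u)=\sum_{z\in\mathcal Z_j}(r_j/z)^pe^{p\ell_z(\mathbf u)}+R(\mathbf u).\tag{10}$$

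*For real $\mathbf u$ we have $\ell_{\bar z}=\overline{\ell_z}$. Uniformly in $p$ and in complex $|\mathbf u|\le\rho$,*

$$\ell_z,\ \nabla\ell_z,\ \nabla^2\ell_z=O_P(T^{-1/2}),\tag{11}$$

$$\ell_z(\mathbf 0)=\frac{W_{jj}(z)}{\sqrt T}+O_P(T^{-1}),\qquad\partial_k\ell_z(\mathbf 0)=\frac{W_{kj}(z)}{\sqrt T}+O_P(T^{-1}),\tag{12}$$

$$R,\ \nabla^2R=O_P(q^p),\qquad\nabla R(\mathbf 0)=O_P(q^pT^{-1/2}).\tag{13}$$

Let $H_j(z)=(r_j/z)^pe^{p\ell_z(\mathbf 0)}$ denote the terms of the sum (10) at the origin.

**Lemma 4.** *Assume (A1), (A2), $p/\sqrt T\to\infty$ and $p/T\to\gamma\in[0,\infty)$. Then $W$ and the angles $\arg H_j(z)$, for all $j$ and $z\in\mathcal Z_j^+$, converge jointly in law. The limiting angles are uniform modulo $2\pi$, mutually independent and independent of $Z$.*

These lemmas are proved in Appendices B and C.

## 4. Orders below the sample size

Put $\Lambda_j(p)=\sum_{z\in\mathcal Z_j}(r_j/z)^p$. By the proof of Theorem 1, this is the leading term of $-r_j^p\kappa_p(s_j)/\beta!$.

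**Theorem 2.** *Assume (A1), (A2), $p\to\infty$, $p/T\to0$ and*

$$\liminf_{T\to\infty}\big(|\Lambda_j(p)|+p/\sqrt T\big)>0\quad\text{for all }j.\tag{14}$$

*Then the conclusions of Lemma 2 hold. In particular, w.h.p. there is an attracting equilibrium, with $\hat{\mathbf U}=O_P(T^{-1/2})$. The following limits hold jointly in $k\ne j$.*

*(a) If $p/\sqrt T\to c\in[0,\infty)$ and $(r_j/z)^p\to\alpha_j(z)$ for all $j$ and $z\in\mathcal Z_j$, then*

$$\sqrt T\,\hat U_{kj}\Rightarrow-\frac{\sum_{z\in\mathcal Z_j}\alpha_j(z)e^{cZ_{jj}(z)}Z_{kj}(z)}{\sum_{z\in\mathcal Z_j}\alpha_j(z)e^{cZ_{jj}(z)}}.\tag{15}$$

*This law is Gaussian when $c=0$.*

*(b) If $p/\sqrt T\to\infty$, then*

$$\sqrt T\,\hat U_{kj}\Rightarrow-X_{kj}+\tau_jY_{kj},\tag{16}$$

*where $\tau_1,\dots,\tau_N$ are independent standard Cauchy variables, independent of $Z$.*

**Proof.** Every subsequence has a further subsequence of type (a) or (b), so it suffices to treat these two cases.

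Fix $j$ and let $H^*=\max_z|H_j(z)|$. By (11), $H^*\ge\exp(-O_P(p/\sqrt T))$, and hence $q^p=o_P(H^*)$. On $|\mathbf u|\le K/\sqrt T$ we have

$$p\,(\ell_z(\mathbf u)-\ell_z(\mathbf 0))=O_P(p/T)=o_P(1).$$

Differentiating (10) and using (11)–(13), we obtain uniformly on this ball

$$F=\sum_zH_j(z)+o_P(H^*),\qquad\frac{\sqrt T}p\,\partial_kF=\sum_zH_j(z)W_{kj}(z)+o_P(H^*),$$

$$\frac1p\nabla^2F=H^*\,O_P(T^{-1/2}+p/T)+O_P(q^p)=o_P(H^*).$$

Suppose for the moment that $H^*/|\sum_zH_j(z)|=O_P(1)$. Since $\nabla h_j=\nabla F/(pF)$, it follows that

$$\sqrt T\,\partial_kh_j=\frac{\sum_zH_j(z)W_{kj}(z)}{\sum_zH_j(z)}+o_P(1)=O_P(1).\tag{17}$$

Moreover,

$$\nabla^2h_j=\frac{\nabla^2F}{pF}-p\,\nabla h_j\nabla h_j^\top=o_P(1)+O_P(p/T)=o_P(1).$$

Lemma 2 then applies. It remains to justify the supposition and to find the limit of (17). By (12),

$$H_j(z)=(r_j/z)^p\exp\big(pW_{jj}(z)/\sqrt T\big)(1+o_P(1)).$$

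In case (a), $H_j(z)\Rightarrow\alpha_j(z)e^{cZ_{jj}(z)}$. If $c=0$, the sum of these limits is nonzero by (14). If $c>0$, the sum is a real-analytic function of $Z$ that is not identically zero, so it is almost surely nonzero. This proves the supposition and (15).

In case (b), the gaps between the numbers $\operatorname{Re}W_{jj}(z)$, $z\in\mathcal Z_j^+$, are bounded away from zero in probability. All terms other than those of $\hat z_j^*$ and its conjugate are therefore $o_P(H^*)$. With $\theta_j=\arg H_j(\hat z_j^*)$,

$$\sum_zH_j(z)=H^*\,(2\cos\theta_j+o_P(1)).$$

By Lemma 4 the $\theta_j$ are asymptotically uniform, mutually independent and independent of $Z$. The supposition follows, and (17) equals $\hat X_{kj}-\hat Y_{kj}\tan\theta_j+o_P(1)$. The tangent of a uniform angle is standard Cauchy, which proves (16). ∎

In case (b) the sign of the sample cumulant $\hat\kappa(\boldsymbol\delta_j)$ is w.h.p. that of $-\cos\theta_j$, so it is asymptotically a fair coin. The separation survives because a whole column of cross-cumulants shares the same random phase.

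Condition (14) is automatic once $p\ge c\sqrt T$ for some $c>0$. The theorem then covers odd orders and symmetric sources, for which the true cumulants vanish and the analysis of [4] does not apply.

## 5. Orders comparable to the sample size and beyond

Let $\mathbf J$ be the symmetric random matrix with zero diagonal and $J_{jl}=Y_{jl}Y_{lj}$. Let $\Phi_1,\dots,\Phi_N$ be independent, uniform modulo $\pi$ and independent of $Z$. For $\gamma>0$, define $\Pi(\gamma)$ as the probability that the system

$$\psi_j-\gamma\sum_lJ_{jl}\tan\psi_l\equiv\Phi_j\pmod\pi,\qquad j=1,\dots,N,\tag{18}$$

has a solution in $(-\pi/2,\pi/2)^N$ for which

$$diag(\cos^2\psi_1,\dots,\cos^2\psi_N)-\gamma\mathbf J\quad\text{is positive definite.}\tag{19}$$

**Theorem 3.** *Assume (A1) and (A2), and let $\epsilon_T\to0$ with $\epsilon_T\sqrt T\to\infty$.*

*(a) If $p/T\to\infty$, then w.h.p. every equilibrium with $|\mathbf U|\le\epsilon_T$ is unstable.*

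*(b) If $p/T\to\gamma\in(0,\infty)$, the probability that there is an attracting equilibrium with $|\mathbf U|\le\epsilon_T$ tends to $\Pi(\gamma)$, and $0<\Pi(\gamma)<1$. For $N=2$,*

$$\Pi(\gamma)=\frac1{\pi^2}\,E\iint_{(-\pi/2,\pi/2)^2}\Big(1-\frac{\gamma^2J_{12}^2}{\cos^2\psi_1\cos^2\psi_2}\Big)_+d\psi_1\,d\psi_2 .\tag{20}$$

**Proof.** *Reduction to one pair of zeros.* Fix $j$ and write $z=\hat z_j^*$. Let $R'$ be the sum of all terms of (10), including $R$, other than those of $z$ and $\bar z$. It is real for real $\mathbf u$. Define

$$\chi=\frac{R'}{2(r_j/z)^pe^{p\ell_z}}.$$

On the complex set $|\mathbf u|\le2\epsilon_T$, each $\sqrt T\,\ell_{z'}(\mathbf u)$ equals $W_{jj}(z')+o_P(1)$. By the gaps used in Section 4 and by (13), there is a constant $a>0$ such that $|\chi|\le e^{-ap/\sqrt T}$ on this set, with probability as close to one as we wish.

Put $L_j=\ell_z+p^{-1}\log(1+\chi)$. By Cauchy's estimates, (11) and (12), we have uniformly on $|\mathbf u|\le\epsilon_T$

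$$\sqrt T\,\partial_kL_j=\hat X_{kj}+\mathrm i\hat Y_{kj}+o_P(1),\qquad\nabla^2L_j=o_P(1).$$

For real $\mathbf u$ we have exactly

$$F=2e^{p\operatorname{Re}L_j}\cos\phi_j,\qquad\phi_j(\mathbf u)=p\operatorname{Im}L_j(\mathbf u)-p\arg z .$$

Thus $h_j$ is $\operatorname{Re}L_j+p^{-1}\log|\cos\phi_j|$ plus a constant. Wherever $\cos\phi_j\ne0$, differentiation gives

$$\sqrt T\,\partial_kh_j=\hat X_{kj}-\hat Y_{kj}\tan\phi_j+o_P(1)\sec\phi_j,\tag{21}$$

$$\partial_k\partial_lh_j=-\frac pT\sec^2\phi_j\,\big(\hat Y_{kj}\hat Y_{lj}+o_P(1)\big).\tag{22}$$

In (22) we used that $p/T$ is bounded below. By (5), the right-hand side of (22) also equals $Q^j_{kl}$, uniformly over the equilibria with $|\mathbf U|\le\epsilon_T$.

*Proof of (a).* The $|\hat Y_{kj}|$ are bounded away from zero in probability. Hence, w.h.p., all terms in (6) are positive. At an equilibrium that is not unstable, (6) then implies

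$$(p/T)^2\sec^2\phi_j\sec^2\phi_k\,\big(\hat Y_{kj}^2\hat Y_{jk}^2+o_P(1)\big)\le N^6,\qquad k\ne j.\tag{23}$$

If $p/T\to\infty$ this is impossible w.h.p., which proves (a).

*The limit system.* Let $p/T\to\gamma\in(0,\infty)$ and put $\mathbf V=\sqrt T\,\mathbf U$. By (23), the $\sec\phi_j$ are bounded in probability, uniformly over attracting equilibria. By (4) and (21), so is $\mathbf V$. The mean value theorem gives

$$\phi_j(\mathbf u_j)=\phi_j(\mathbf 0)+\gamma\sum_{l\ne j}\big(\hat Y_{lj}+o_P(1)\big)V_{jl}.$$

Since $\phi_j(\mathbf 0)\equiv\arg H_j(\hat z_j^*)+o_P(1)$, Lemma 4 shows that $(\hat X,\hat Y,\phi(\mathbf 0))\Rightarrow(X,Y,\Theta)$ modulo $2\pi$, with $\Theta$ uniform and independent of $Z$. By Skorokhod's representation we may assume that this convergence, and that of the $o_P(1)$ terms, is almost sure.

Multiply (4) by $\sqrt T$. By (21) and (22), its left-hand side converges to that of

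$$V_{kj}+X_{kj}-Y_{kj}\tan\Big(\Theta_j+\gamma\sum_{l\ne j}Y_{lj}V_{jl}\Big)=0.\tag{24}$$

The convergence is in $C^1$ on compact sets that avoid the poles of the tangents.

Let $\psi_j$ be the argument of the tangent, reduced to $(-\pi/2,\pi/2)$. Substituting $V_{jl}=-X_{jl}+Y_{jl}\tan\psi_l$ shows that (24) is equivalent to (18), with

$$\Phi_j=\Theta_j-\gamma\sum_{l\neq j}Y_{lj}X_{jl}.$$

These angles are again uniform, mutually independent and independent of $Z$.

The Jacobian of (24) is also the limit of the identity plus $\mathscr Q$. It is the identity minus $\gamma\mathscr A\mathscr B$, where

$$(\mathscr B\mathbf E)_j=\sum_{l\ne j}Y_{lj}E_{jl},\qquad(\mathscr A\mathbf v)_{kj}=Y_{kj}\sec^2\psi_j\,v_j .$$

We have $\mathscr B\mathscr A=\mathbf J\,diag(\sec^2\psi)$. So, apart from the eigenvalue $1$, the spectrum is that of $\mathbf I-\gamma\mathbf J\,diag(\sec^2\psi)$, which is the Jacobian of (18). This matrix is similar to a symmetric one that is congruent to the matrix in (19). Its eigenvalues are therefore real, and they are all positive exactly when (19) holds. By Sard's theorem, almost surely it is nonsingular at every solution of (18).

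If (18) has a solution satisfying (19), the inverse function theorem gives a nearby equilibrium for all large $T$. This equilibrium is attracting, because $\mathscr Q$ converges.

Conversely, suppose that attracting equilibria exist along a subsequence. The bounds on $\mathbf V$ and $\sec\phi_j$ give a limit point that solves (18), with a positive semidefinite matrix in (19). That matrix is nonsingular, so (19) holds. The probability in (b) therefore tends to $\Pi(\gamma)$.

*The value of $\Pi(\gamma)$.* Condition (19) forces $\gamma|J_{12}|<1$, which fails with positive probability. Hence $\Pi(\gamma)<1$. On the other hand, the spectral norm of $\gamma\mathbf J$ is less than one with positive probability. In that case $\psi=\mathbf 0$ satisfies (18) and (19) for $\Phi=\mathbf 0$, and this solution persists for an open set of $\Phi$. Hence $\Pi(\gamma)>0$.

Finally, let $N=2$ and $b=\gamma|J_{12}|$, so that (19) reads $\cos\psi_1\cos\psi_2>b$. Take two such solutions $\psi,\psi'$ and put $\Delta_j=\psi_j-\psi_j'$. Subtracting their equations (18) gives

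$$|\sin\Delta_1|\le b\,|\tan\psi_2-\tan\psi_2'|=\frac{b\,|\sin\Delta_2|}{\cos\psi_2\cos\psi_2'},$$

and the same with the indices exchanged. The product of the two factors is less than one, so $\Delta_1=\Delta_2=0$. The map (18) is thus injective on the set (19), and the change of variables formula yields (20). ∎

## 6. Examples

The results of this section are analytical. No simulations are used.

*Common signals.* Equiprobable PAM with $m$ levels has, up to scale, the generating function $\sinh(mt)/(m\sinh t)$. A uniform source has $\sinh t/t$. In both cases the first zeros form a simple imaginary pair. So (A1) and (A2) hold, and $|\Lambda_j(p)|=2$ for every even $p$. Any two-valued source also satisfies (A1) and (A2).

*Binary sources.* Let $s_j=\pm1$ with equal probabilities and $\boldsymbol\Sigma=\sigma^2\mathbf I$. The first zeros are $\pm\mathrm i\pi/2$, and

$$\omega_{kj}=e^{\pi^2\sigma^2/8}\,x_k\big(\sin(\pi x_j/2)-\mathrm i\cos(\pi x_j/2)\big).$$

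Therefore

$$E[X_{kj}^2]=(1+\sigma^2)\cosh(\pi^2\sigma^2/4),\qquad E[Y_{kj}^2]=(1+\sigma^2)\sinh(\pi^2\sigma^2/4).$$

For even orders with $1\ll p\ll\sqrt T$, the limit law is that of $-X_{kj}$. For the usual choice $p=4$, formula (8) gives

$$v_{kj}(4)=(1+\sigma^2)\big(1+\tfrac92\sigma^4+\tfrac32\sigma^6\big).$$

The table compares the two variances, divided by $1+\sigma^2$.

| $\sigma^2$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $p=4$ | 1.05 | 2.31 | 7.00 | 31.0 |
| $1\ll p\ll\sqrt T$ | 1.03 | 1.86 | 5.94 | 69.5 |

In fact the growing order is asymptotically *more* accurate than the fourth for all $0<\sigma^2\le1$. The function $(\cosh(\pi^2\sigma^2/4)-1)/\sigma^4$ is convex in $\sigma^2$, and it lies below $\frac92+\frac32\sigma^2$ at both ends of this interval.

For $N=2$, the variables $Y_{12}$ and $Y_{21}$ are independent. By (20), the transition takes place at orders of the size

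$$p\asymp\frac{T}{(1+\sigma^2)\sinh(\pi^2\sigma^2/4)}.$$

*The role of the tails.* For noiseless Laplace sources, $m_j(t)=1/(1-t^2)$ and (A1) fails. Here

$$\beta!\,[t^\beta]\Gamma=x_k\big(x_j^\beta-\beta(\beta-1)x_j^{\beta-2}\big),$$

and $\kappa_p(s_j)=2\,\beta!$ for even $p$. Formula (8) gives $v_{kj}(p)\sim\frac9{32}\binom{2\beta}{\beta}$. The variance now grows exponentially with the order.

## 7. Conclusions

We have determined how far the cumulant order of the CII algorithm can be raised for real sources in Gaussian noise that satisfy (A1) and (A2). Two scales appear. At $p\asymp\sqrt T$ the sample cumulants become unreliable and the separation error ceases to be Gaussian, but it keeps its rate and the local convergence remains almost isotropic. Only at $p\asymp T$ is the stability lost, with the limiting probability given by Theorem 3. We have not studied the size of the basin of attraction, complex sources, or the joint limit in $p$ and $T$ when the first zeros are multiple.

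## Appendix A. Proof of Lemma 1

For all $k,l$ put $Q^j_{kl}=\mathbf g_k^\top\nabla^2\hat\kappa(\mathbf g_j)\mathbf g_l/(p\hat\kappa(\mathbf g_j))$. Differentiating $\hat C_{kj}\operatorname{sign}\hat C_{jj}$ at an equilibrium gives

$$(\mathscr L\mathbf E)_{kj}=E_{kj}+\sum_lQ^j_{kl}E_{jl}.$$

Rescaling the rows changes this operator by a diagonal similarity, so we may use $\mathbf g_k=\boldsymbol\delta_k+\mathbf u_k$.

Euler's identity $\nabla^2\hat\kappa(\mathbf g_j)\mathbf g_j=\beta\nabla\hat\kappa(\mathbf g_j)$ shows that $Q^j_{jj}=\beta$ and $Q^j_{kj}=Q^j_{jk}=0$ for $k\ne j$. The diagonal and off-diagonal entries thus decouple, and the former are multiplied by $p$.

For $k,l\ne j$ the same identities give

$$\frac{\mathbf w_{kj}^\top\nabla^2\hat\kappa(\mathbf g_j)\mathbf w_{lj}}{p\hat\kappa(\mathbf g_j)}=Q^j_{kl}+\beta U_{kj}U_{lj}.$$

The left-hand side also equals $\mathbf w_{kj}^\top(\nabla^2h_j+p\nabla h_j\nabla h_j^\top)\mathbf w_{lj}$. By (4), this is $\mathbf w_{kj}^\top\nabla^2h_j\mathbf w_{lj}+pU_{kj}U_{lj}$, and (5) follows.

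From (5), $tr\{\mathscr Q\}=0$ and $tr\{\mathscr Q^2\}=\sum_{k\ne j}Q^j_{kk}Q^k_{jj}$. If the equilibrium is not unstable, the $d=N(N-1)$ eigenvalues $\lambda$ of $\mathscr Q$ have real parts at least $-1$. They sum to zero, so $|\operatorname{Re}\lambda|\le d$. Hence

$$tr\{\mathscr Q^2\}=\sum\operatorname{Re}(\lambda^2)\le\sum(\operatorname{Re}\lambda)^2\le d^3\le N^6.\qquad∎$$

## Appendix B. Proof of Lemma 3

Let

$$M(\boldsymbol\xi)=e^{\boldsymbol\xi^\top\boldsymbol\Sigma\boldsymbol\xi/2}\prod_lm_l(\xi_l),\qquad\mathcal G=\sqrt T(\hat M-M).$$

We have $E|\mathcal G(\boldsymbol\xi)|^2\le M(2\operatorname{Re}\boldsymbol\xi)$. By the mean value inequality for holomorphic functions, $\mathcal G$ and its derivatives are $O_P(1)$ uniformly on compact sets.

Choose $r'>r_j$ so that $m_j$ has no zero with $r_j<|t|\le r'$. Choose $\rho$ with $2\rho r'<\min_lr_l$, and put $q=r_j/r'$ and $\mathbf b=\boldsymbol\delta_j+\mathbf u$. For $|\mathbf u|\le2\rho$, the zeros of $t\mapsto M(t\mathbf b)$ in $|t|\le r'$ are exactly the points of $\mathcal Z_j$, and they are simple.

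By Rouché's theorem, w.h.p. and for all these $\mathbf u$, the function $\hat M(t\mathbf b)$ has one simple zero $\hat z(\mathbf u)=z+O_P(T^{-1/2})$ near each $z\in\mathcal Z_j$, and no other zero in the disc. This zero is holomorphic in $\mathbf u$. Set $\ell_z=\log(z/\hat z)$. The conjugation property holds because the data are real.

Expanding $\hat M(\hat z\mathbf b)=0$ around $z$ gives, uniformly in $\mathbf u$,

$$\ell_z(\mathbf u)=\frac{\mathcal G(z\mathbf b)}{\sqrt T\,D(\mathbf u)}+O_P(T^{-1}),\qquad D(\mathbf u)=z\,m_j'(z)\,e^{z^2\mathbf b^\top\boldsymbol\Sigma\mathbf b/2}\prod_{l\ne j}m_l(zu_l).$$

Here $D(\mathbf 0)=zM_j'(z)$, and $\partial_kD(\mathbf 0)=z^2\Sigma_{kj}D(\mathbf 0)$ since the sources have zero mean. Cauchy's estimates yield (11) and (12).

The residue theorem gives (10), with

$$R(\mathbf u)=-\frac{r_j^p}{2\pi\mathrm i}\oint_{|t|=r'}\frac{\partial_t\hat M(t\mathbf b)}{\hat M(t\mathbf b)}\,\frac{dt}{t^p}=O_P(q^p).$$

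Let $R_0$ be the same integral with $M$ in place of $\hat M$. Then $R-R_0=O_P(q^pT^{-1/2})$. The population version of (10) shows that $R_0$ is a constant plus a linear combination of the $u_l^p$, so $\nabla R_0(\mathbf 0)=\mathbf 0$. Cauchy's estimates now give (13). ∎

## Appendix C. Proof of Lemma 4

Carrying the expansion of Appendix B one term further gives

$$\ell_z(\mathbf 0)=T^{-1/2}W_{jj}(z)+T^{-1}P_{j,z}(\mathbf N_T)+O_P(T^{-3/2}).$$

Here $P_{j,z}$ is a fixed quadratic polynomial. The vector $\mathbf N_T$ collects the real and imaginary parts of all the $W_{kj}(z)$ and $\partial_j\mathcal G(z\boldsymbol\delta_j)$, and it is asymptotically Gaussian. Thus

$$\arg H_j(z)\equiv\vartheta_j(z)+\gamma\operatorname{Im}P_{j,z}(\mathbf N_T)+o_P(1),$$

where

$$\vartheta_j(z)=-p\arg z+\frac pT\sum_n\operatorname{Im}\omega_{jj}(z;\mathbf x[n]).$$

A uniform angle remains uniform and independent when a function of independent variables is added to it. It is therefore enough to prove that the $\vartheta_j(z)$ are asymptotically uniform, mutually independent and independent of $\mathbf N_T$.

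Consider a Fourier coefficient of $(\vartheta,\mathbf N_T)$ whose integer index in $\vartheta$ is nonzero. Its modulus is

$$\Big|E\exp\Big(\mathrm i\,\frac pT\,f(\mathbf x)+\frac{\mathrm i}{\sqrt T}\,g(\mathbf x)\Big)\Big|^T,$$

where $g$ is centered and square integrable, and $f$ is a nonzero integer combination of the functions $\operatorname{Im}\omega_{jj}(z;\cdot)$. By linear independence, $f$ is a nonconstant real-analytic function. Since $\mathbf x$ has a density, $f(\mathbf x)$ has no atoms.

If $\gamma>0$, the modulus of the expectation tends to $|E\,e^{\mathrm i\gamma f}|<1$, so its $T$th power tends to zero.

If $\gamma=0$, then $f+(\sqrt T/p)g\to f$ in $L^2$, and the expectation is $1-(p/T)^2(E[f^2]/2+o(1))$. Its $T$th power again tends to zero, because $p^2/T\to\infty$. ∎
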